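# Prediction intervals with minimax coverage error in non-parametric regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider non-parametric regression with $r$ observations, a $p$-smooth regression function of $d$ variables, and iid noise of unknown law. Kumar and Srivastava state that a fit with mean square error $\mathcal O(r^{-2\gamma})$ yields a bootstrap prediction interval whose coverage error at a fixed input is $o(r^{-\gamma}\sqrt{\log\log r})$. Under regularity conditions on the design and the noise density, and for every $0<\gamma\le p/(2p+d)$, we construct an interval whose endpoints have mean square error $\mathcal O(r^{-2\gamma})$ and whose coverage error is at most a constant times

$$(\log r)^{1+p/d}\,r^{-2(1-\gamma)p/d}.$$

This is polynomially smaller than the mean square error itself. Its expected length is within $\mathcal O(r^{-2\gamma})$ of that of the shortest oracle interval. A lower bound shows that the coverage rate, including the power of the logarithm, cannot be improved under either accuracy requirement, even if the noise is known to be Gaussian.

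## 1 Introduction

A prediction interval at an input $x_0$ inherits the error of the regression fit at $x_0$. Part of that error is smoothing bias, which resampling does not reproduce, and so coverage guarantees are usually stated in terms of the estimation error. This paper determines how small the coverage error can be when the interval must remain close to the shortest one.

### 1.1 Previous work

**1.1.1 Prediction intervals.** Bootstrap prediction intervals were studied by Stine [16] for linear models, and Beran [1] improved their coverage in parametric models by calibration. Kumar and Srivastava [7] treat non-parametric regression by convolving residuals with bootstrap model errors. Their Theorem 4.1 states that the coverage error at $x_0$, averaged over the training data, is $o(r^{-\gamma}\sqrt{\log\log r})$.

Recent bounds for conformal methods allow more general conditional laws and are also of first order. Min, Peng and Zou [10] bound the averaged pointwise error of localized conformal prediction with bandwidth $h$ by a multiple of $(\log r/(rh^d))^{1/2}+h$. For coverage conditional on the training data, Conrad et al. [2] (for $p\le1$) and Ohn [12] (for $p\ge1$) obtain the rate $(\log r/r)^{p/(2p+d)}$. Ohn also proves a matching lower bound, which does not apply to averaged coverage.

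The closest second-order result is due to Lei et al. [8, Section 3.1]. For symmetric noise, they show that estimation changes the law of the absolute residual only by the order of the mean square error. Their expansion, applied at $x_0$, gives coverage error $\mathcal O(r^{-2\gamma})$ for the plug-in interval with a known noise quantile.

**1.1.2 Bias reduction.** We borrow three devices:

- Taylor expansions with powers estimated by products of independent estimators, as in Jiao and Han [5] and Koltchinskii and Li [6];
- truncation of a double multiscale sum along a hyperbola, as in Robins et al. [14, 15];
- the recursive gradient estimate of Nguyen et al. [11], which we use to solve equations in expectation.

Our lower bound is related in spirit to the bias–variance bounds of Derumigny and Schmidt-Hieber [3].

### 1.2 Contribution

Theorems 4.1 and 4.2 show that the minimax coverage error at endpoint accuracy $r^{-\gamma}$ has the exact order

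$$\Delta_r(\gamma)=(\log r)^{1+p/d}\,r^{-2(1-\gamma)p/d}.$$

At the best accuracy, $\gamma=p/(2p+d)$, the exponents of $1/r$ in the coverage error compare as follows.

| | First order [7] | Second order, from [8] | This paper (optimal) |
|---|---|---|---|
| General | $\gamma$ | $2\gamma$ | $2\gamma(1+p/d)$ |
| $p=1,\ d=1$ | $1/3$ | $2/3$ | $4/3$ |
| $p=2,\ d=1$ | $2/5$ | $4/5$ | $12/5$ |
| $p=2,\ d=4$ | $1/4$ | $1/2$ | $3/4$ |

The model and the notion of coverage are those of [7]. The noise may be skewed, and it needs no moment beyond the variance. The design density need not be smooth.

There are three differences from [7]. We impose explicit regularity conditions, including many derivatives of the noise density near two points. We use our own regression estimates instead of an arbitrary one. Finally, we aim at the shortest oracle interval, which is the equal-tailed one when the noise is symmetric.

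Section 2 sets up the problem and Section 3 builds the regression estimates. Section 4 constructs the interval and proves both bounds. Section 5 treats anomaly detection, and Section 6 concludes. Two general lemmas are proved in Appendix A.

## 2 Preliminaries

The training set $\mathbf R(r)=\{(x_i,y_i)\}_{i=1}^r$ is an iid sample from the model

$$y=\psi(x)+\epsilon,\qquad x\in\mathbb R^d. \tag{2.1}$$

The noise is independent of $x$, with mean zero, distribution function $F$ and density $f$. Both $\psi$ and $F$ are unknown. For a fixed input $x_0$, put $\theta=\psi(x_0)$. The future output $y_0=\theta+\epsilon_0$ is independent of $\mathbf R(r)$. Its law is $P_0$ and its distribution function is $F_0=F(\cdot-\theta)$.

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|X\|_\nu=(\mathbb E|X|^\nu)^{1/\nu}$. Constants in $\lesssim$, $\asymp$ and $\mathcal O$ depend only on $p,d,\gamma,\alpha$, the constants in the assumptions, and $\nu$. Bounds on $\|\cdot\|_\nu$ hold for every fixed $\nu\ge2$. Throughout, $r$ is sufficiently large.

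For independent centered variables, the Marcinkiewicz–Zygmund and Minkowski inequalities give

$$\Big\|\sum_i X_i\Big\|_\nu\lesssim\Big(\sum_i\|X_i\|_\nu^2\Big)^{1/2}. \tag{2.2}$$

A superscript $(n)$ denotes a derivative, and a superscript $[l]$ denotes an independent copy.

### 2.2 Problem statement

Fix $\alpha\in(0,1)$. The coverage error of a set $\mathbf I$ computed from $\mathbf R(r)$ is

$$\operatorname{err}(\mathbf I)=\Pr\{y_0\in\mathbf I\}-(1-\alpha),$$

where the probability is over both $\mathbf R(r)$ and $y_0$. Ignoring the data and returning $\mathbb R$ with probability $1-\alpha$, and $\emptyset$ otherwise, gives zero error. An accuracy requirement is therefore needed, and it is stated in Section 3.3.

## 3 Regression models

### 3.1 Regularity assumptions

Let $\mathcal D=x_0+[-1,1]^d$, $p>0$ and $\ell=\lceil p\rceil-1$. For constants $c_0,C>0$ and an integer $s\ge2$, let $\mathcal P_s$ be the class of models satisfying the following conditions.

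**(A1)** $\Pr\{x\in B\}\ge c_0|B|$ for all Borel sets $B\subset\mathcal D$.

**(A2)** On $\mathcal D$, the partial derivatives of $\psi$ of orders $0,\dots,\ell$ are bounded by $C$. Those of order $\ell$ are Hölder with exponent $p-\ell$ and constant $C$.

**(A3)** $\mathbb E\epsilon^2\le C$ and $f\le C$. For some $\lambda\ge c_0$, the set $\{f\ge\lambda\}$ is an interval $[q_1,q_2]$ of probability $1-\alpha$, and

$$|f(v)-\lambda|\ge c_0\min\{1,|v-q_1|,|v-q_2|\}\quad\text{for all }v.$$

**(A4)** Within distance $c_0$ of $q_1$ and $q_2$, the density $f$ has $s$ continuous derivatives, all bounded by $C$.

Gaussian, Laplace, logistic, finite-variance Student and centered lognormal noise satisfy (A3) and (A4) for every $s$, with suitable constants.

The shortest oracle interval is $I^*=[t_1^*,t_2^*]=\theta+[q_1,q_2]$. Its length lies between $(1-\alpha)/C$ and $1/c_0$, and Chebyshev's inequality then gives $|t^*|\lesssim1$. The assumptions also imply

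$$f(q_1)=f(q_2)=\lambda,\qquad f'(q_1)\ge c_0,\qquad f'(q_2)\le-c_0. \tag{3.1}$$

**3.1.1 Optimal rates.** The minimax mean square error for estimating $\psi(x_0)$ has order $r^{-2p/(2p+d)}$ [17]. We therefore fix $0<\gamma\le p/(2p+d)$, and write $\delta=r^{-\gamma}$ and $\Delta=\Delta_r(\gamma)$. Define

$$a=\min\Big\{\frac\gamma3,\frac{\min(p,1)}{25d}\Big\},\quad M=\Big\lceil\frac{2p}{ad}\Big\rceil,\quad \kappa=\frac{1/2-\gamma}{3M+3},\quad s=3M+3+\Big\lceil\frac{2p}{\kappa d}\Big\rceil. \tag{3.2}$$

We have not tried to minimize $s$. Put $\eta=r^{-a}$.

For a constant $\Lambda\ge1$ chosen below, define local sample sizes and radii by

$$k_j=2^{jd}\lceil\log r\rceil,\qquad h_j=(\Lambda k_j/r)^{1/d},\qquad 0\le j\le J,$$

where $J$ is the least index with $k_J\ge\delta^{-2}$. Then $J\asymp\log r$, and

$$h_J^p\lesssim\delta\le\eta^3,\qquad \eta^M\le r^{-2p/d}\le\Delta\asymp Jh_0^ph_J^p\lesssim\delta^2. \tag{3.3}$$

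The first inequality is where $\gamma\le p/(2p+d)$ is used.

### 3.2 Sample splitting

Split the data into $1+(M+1)(3M+1)$ folds of equal size, discarding any remainder. One fold is used for pilot estimates.

To avoid higher moment assumptions, we work with bounded transforms of the outputs. Let $\tau=1/(2C+2\sqrt C)$ and

$$\mu(x)=\mathbb E[e^{\mathrm i\tau y}\mid x]=e^{\mathrm i\tau\psi(x)}\,\mathbb Ee^{\mathrm i\tau\epsilon}.$$

On $\mathcal D$, the function $\mu$ satisfies (A2) with another constant, and $|\mu-1|\le1/2$. Fix a smooth, compactly supported real function $g$ on $\mathbb C=\mathbb R^2$ that equals $\tau^{-1}\arg$ on the disc of radius $1/2$ around $1$. Then $g(\mu(x))=\psi(x)+c$, where $c=\tau^{-1}\arg\mathbb Ee^{\mathrm i\tau\epsilon}$.

Until the end of Section 4.2, we replace $(\psi,\epsilon)$ by $(\psi+c,\epsilon-c)$ and shift $\theta,F,q_1,q_2$ accordingly. Thus $\psi=g\circ\mu$. The data, $P_0$ and $I^*$ are unchanged, and the centering of $\epsilon$ is not used again.

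**3.2.1 Pilot estimates.** Partition $\mathcal D$ into $\lceil r^{1/(2d)}\rceil^d$ congruent cells. Let $\tilde\mu$ be the cellwise average of $e^{\mathrm i\tau y_i}$ over the pilot fold, and put $\tilde\psi=g\circ\tilde\mu$. Let $I_0$ be a shortest closed interval containing at least a fraction $1-\alpha$ of the pilot outputs in the cell of $x_0$. Write $T_0\in\mathbb R^2$ for its endpoints.

**Lemma 3.1.** *Except on an event whose probability decays faster than every power of $r$,*

$$\sup_{\mathcal D}|\tilde\mu-\mu|\le\eta^2,\qquad |T_0-t^*|\le\eta^2. \tag{3.4}$$

*Proof.* By the Chernoff bound, every cell contains $\gtrsim r^{1/2}$ observations outside such an event. Given the cell labels, apply Hoeffding's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality [9] at deviation $r^{-1/5}\le\eta^5$. The oscillation of $\psi$ on a cell is $\mathcal O(r^{-\min(p,1)/(2d)})=\mathcal O(\eta^5)$, and $f$ is bounded. Hence, outside another such event, $\sup|\tilde\mu-\mu|\lesssim\eta^5$, and the empirical law in the cell of $x_0$ differs from $P_0$ by $\mathcal O(\eta^5)$ on every interval.

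An enlargement of $I^*$ by $\mathcal O(\eta^5)$ then has empirical mass at least $1-\alpha$. So $|I_0|\le|I^*|+\mathcal O(\eta^5)$ and $P_0(I_0)\ge1-\alpha-\mathcal O(\eta^5)$. Lemma A.1 gives $|I_0\triangle I^*|\lesssim\eta^{5/2}$. Since $|I^*|\gtrsim1$, the two intervals overlap, and $|I_0\triangle I^*|$ is the sum of the endpoint errors. ∎

Until the last step of the proof of Theorem 4.1, we condition on a pilot fold satisfying (3.4), and treat functions of that fold as non-random.

**3.2.2 Multiscale estimates.** For the analysis, extend every other fold to its own infinite iid stream. The subsequences of a stream that fall in disjoint sets of positive probability are independent iid sequences. We show below that, with high probability, only observed terms of the streams are needed.

Choose $L=\binom{\ell+d}{d}$ points in the annulus $\{1/2<|v|<1\}$ at which interpolation by polynomials of degree at most $\ell$ is uniquely solvable. Surround them by small disjoint balls $B_1,\dots,B_L$ inside the annulus. By continuity, every choice of $v_i\in B_i$ has interpolation weights $w_i$ with

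$$\sum_i|w_i|\lesssim1,\qquad \sum_iw_iP(v_i)=P(0)\quad\text{whenever }\deg P\le\ell.$$

Suppose the ball of radius $h_j$ around $z$ lies in $\mathcal D$. From one fold, take the first $Mk_j$ observations with input in each ball $z+h_jB_i$. Match them in order of arrival into $Mk_j$ tuples. For each tuple, compute $\sum_iw_ie^{\mathrm i\tau y_i}$, with the weights of the nodes $(x_i-z)/h_j$. Average these values in $M$ groups of size $k_j$ to obtain $U_1,\dots,U_M$, and set

$$Z_j(z)=\sum_{m=0}^M\frac1{m!}\nabla^mg(\tilde\mu(z))\big[U_1-\tilde\mu(z),\dots,U_m-\tilde\mu(z)\big]. \tag{3.5}$$

**Lemma 3.2.** *Uniformly in $j$ and $z$,*

$$|Z_j(z)|\lesssim1,\qquad|\mathbb EZ_j(z)-\psi(z)|\lesssim h_j^p,\qquad\|Z_j(z)-\psi(z)\|_\nu\lesssim k_j^{-1/2}.$$

*The estimates $Z_0(x_0),\dots,Z_J(x_0)$ from a single fold are independent.*

*Proof.* The tuple values are iid and bounded. By polynomial reproduction and the smoothness of $\mu$, their mean is $\mu_j=\mu(z)+\mathcal O(h_j^p)$. In particular, $|\mu_j-\tilde\mu(z)|\lesssim\eta^2$.

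By independence, $\mathbb EZ_j(z)$ is the Taylor polynomial of $g$ around $\tilde\mu(z)$, evaluated at $\mu_j$. It therefore equals $g(\mu_j)+\mathcal O(\eta^M)=\psi(z)+\mathcal O(h_j^p)$.

Multilinearity and boundedness give $|Z_j(z)-\mathbb EZ_j(z)|\lesssim\sum_l|U_l-\mu_j|$. The moment bound follows from (2.2) and $h_j^p\lesssim\delta\lesssim k_j^{-1/2}$. Finally, $h_{j+1}=2h_j$, so different levels use disjoint annuli. ∎

The whole construction will request observations from $\mathcal O(r)$ balls. Each request is for at most $Mk_j$ observations from a ball of radius comparable to $h_j$, whose center is independent of the fold concerned. By (A1), the number observed in that ball is binomial with mean at least $c\Lambda k_j$, where $c>0$ does not depend on $\Lambda$. If $c\Lambda\ge2M$, the Chernoff bound shows that the request fails with probability at most $r^{-c\Lambda/8}$. We fix $\Lambda$ so large that

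$$\Pr\{\text{some request fails}\}\lesssim r^{-2-2p/d}. \tag{3.6}$$

### 3.3 Formal problem statement

We seek the smallest order of $\sup_{\mathcal P_s}|\operatorname{err}(\mathbf I)|$ under either of two requirements. The first is that the endpoints of $\mathbf I$ estimate $t^*$ with mean square error $\mathcal O(r^{-2\gamma})$. The second is that $\mathbb E|\mathbf I|\le|I^*|+\mathcal O(r^{-2\gamma})$. Procedures may depend on the constants defining $\mathcal P_s$.

## 4 Prediction intervals

The oracle endpoints solve $V(t^*)=0$, where

$$V(t)=\big(F_0(t_2)-F_0(t_1)-(1-\alpha),\ \ F_0'(t_2)-F_0'(t_1)\big).$$

The first equation fixes the coverage, and the second balances the density at the two ends.

The plan is as follows. A regression bias $\beta$ changes the coverage by a term linear in $\beta$, followed by terms in $\beta^2,\beta^3,\dots$. Solving the balance equation in expectation removes the linear term. The higher powers can be estimated with very small bias and with standard deviation $\mathcal O(\delta)$, which the endpoints can absorb.

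### 4.1 Error distribution

**4.1.1 Model error.** Write $Z_j=Z_j(x_0)$ and $\theta_j=\mathbb EZ_j$. Using $M$ folds, define

$$Q_2=\sum_{j=0}^{J-1}\big(Z_j^{[1]}-Z_{j+1}^{[1]}\big)\big(Z_{J-j}^{[2]}-Z_J^{[2]}\big),\qquad Q_m=Q_2\prod_{l=3}^m\big(Z_0^{[l]}-Z_J^{[l]}\big) \tag{4.1}$$

for $3\le m\le M$. In $Q_2$, the noisier one factor is, the more accurate its partner is.

**Lemma 4.1.** *Let $\beta=\theta_0-\theta_J+\mathcal O(h_0^p)$. For $2\le m\le M$,*

$$\mathbb EQ_m=\beta^m+\mathcal O(\Delta),\qquad\|Q_m\|_\nu\lesssim\delta.$$

*Proof.* Put $d_j=\theta_j-\theta_{j+1}$ and $\beta_0=\sum_{j<J}d_j=\theta_0-\theta_J$. Lemma 3.2 gives $|d_j|\lesssim h_j^p$ and $|\beta_0|\lesssim h_J^p$. Since $h_jh_{J-j}=h_0h_J$,

$$|\beta_0^2-\mathbb EQ_2|=\Big|\sum_{j<J}d_j(\theta_0-\theta_{J-j})\Big|\lesssim Jh_0^ph_J^p\lesssim\Delta.$$

Also $\mathbb EQ_m=\beta_0^{m-2}\,\mathbb EQ_2$, and $|\beta^m-\beta_0^m|\lesssim h_0^ph_J^p$ for $m\ge2$. This proves the first claim.

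Next, let $\xi_j=Z_j^{[1]}-\theta_j$ and $Y_j=Z_{J-j}^{[2]}-Z_J^{[2]}$. Then $\|\xi_j\|_\nu\lesssim k_j^{-1/2}$, $\|Y_j\|_\nu\lesssim k_{J-j}^{-1/2}$, and

$$Q_2=\sum_jd_jY_j+\sum_j\xi_jY_j-\sum_j\xi_{j+1}Y_j.$$

The first sum has norm $\lesssim\sum_jh_j^p\lesssim\delta$. The $\xi_j$ are centered, mutually independent, and independent of the second fold. Apply (2.2) conditionally on that fold, and then Minkowski's inequality. Each of the other two sums has norm at most a constant times

$$\Big(\sum_{j<J}\frac1{k_jk_{J-j}}\Big)^{1/2}=\Big(\frac J{k_0k_J}\Big)^{1/2}\lesssim\delta.$$

The remaining factors of $Q_m$ are bounded. ∎

**4.1.2 Observation error.** Choose $N\asymp r/\log r$ disjoint balls of radius $2h_0$ in $\mathcal D$. From a new fold, let $(x_i,y_i)$ now denote the first observation with input within distance $h_0$ of the $i$th center. From $M$ further folds, compute $Z_0^{[l]}(x_i)$ for $l=1,\dots,M$.

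Let $K$ be a smooth kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,s$. Put $b=r^{-\kappa}$ and $K_b(v)=\int_{-\infty}^{v/b}K$. Define

$$\hat F(v)=\frac1N\sum_{i=1}^N\sum_{m=0}^M\frac{K_b^{(m)}\big(v-y_i+\tilde\psi(x_i)\big)}{m!}\prod_{l=1}^m\big(Z_0^{[l]}(x_i)-\tilde\psi(x_i)\big). \tag{4.2}$$

Up to $\mathcal O(\Delta)$, the bias of $\hat F$ is a pure translation.

**Lemma 4.2.** *There is a non-random $\omega=\mathcal O(h_0^p)$ such that, for $0\le n\le2M+2$ and $v$ within $c_0/2$ of $q_1$ or $q_2$,*

$$\mathbb E\hat F^{(n)}(v)=F^{(n)}(v+\omega)+\mathcal O(\Delta),\qquad\|\hat F^{(n)}(v)-F^{(n)}(v)\|_\nu\lesssim\delta.$$

*Proof.* Let $F_b(v)=\mathbb EK_b(v-\epsilon)=\int F(v-bu)K(u)\,du$. By (A4), (3.2) and the moment conditions on $K$, the derivatives of $F_b-F$ of orders $0,\dots,3M+3$ are $\mathcal O(r^{-2p/d})$ within $3c_0/4$ of $q_1$ and $q_2$.

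Put $e_i=\mathbb E[Z_0(x_i)\mid x_i]-\psi(x_i)$, so that $|e_i|\lesssim h_0^p$. Given $x_i$, the $n$th derivative of the $i$th summand in (4.2) has mean

$$\sum_{m=0}^M\frac{F_b^{(n+m)}\big(v+\tilde\psi(x_i)-\psi(x_i)\big)}{m!}\big(\psi(x_i)+e_i-\tilde\psi(x_i)\big)^m=F_b^{(n)}(v+e_i)+\mathcal O(\eta^M).$$

Since $h_0^{2p}\lesssim\Delta$, this equals $F^{(n)}(v)+e_iF^{(n+1)}(v)+\mathcal O(\Delta)$. The first claim follows with $\omega=N^{-1}\sum_i\mathbb Ee_i$.

The summands use disjoint regions and are independent. Their $n$th derivatives are $\mathcal O(b^{-(3M+2)})$. By (2.2),

$$\|\hat F^{(n)}(v)-\mathbb E\hat F^{(n)}(v)\|_\nu\lesssim b^{-(3M+2)}N^{-1/2}\asymp r^{-\gamma-\kappa}\sqrt{\log r}\lesssim\delta.$$

Together with $|\omega|+\Delta\lesssim\delta$, this proves the second claim. ∎

**4.1.3 Distribution of total error.** Let $\tilde\theta=\tilde\psi(x_0)$. From $M$ further folds, take copies $\zeta_1,\dots,\zeta_M$ of $Z_J(x_0)$. Define

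$$\begin{aligned}
\hat H(y)&=\sum_{m=0}^M\frac{\hat F^{(m)}(y-\tilde\theta)}{m!}\prod_{l=1}^m(\tilde\theta-\zeta_l),\\
\hat G(y)&=\hat H(y)+\sum_{m=2}^M\frac{(-1)^m}{m!}\,Q_m\hat H^{(m)}(y),\\
\hat V(t)&=\big(\hat G(t_2)-\hat G(t_1)-(1-\alpha),\ \ \hat H'(t_2)-\hat H'(t_1)\big).
\end{aligned} \tag{4.3}$$

One copy of $\hat V$ uses $3M+1$ folds. Write $\bar V(t)=\mathbb E\hat V(t)$, and let $W$ be the closed disc of radius $\eta$ around $T_0$.

**Lemma 4.3.** *There is a non-random $\beta=\mathcal O(\delta)$ such that, uniformly over $t\in W$,*

$$V_1(t)=\bar V_1(t)-\beta\,\bar V_2(t)+\mathcal O(\Delta). \tag{4.4}$$

*Moreover, $\big\|\,\|\hat V-V\|_{C^1(W)}\big\|_\nu\lesssim\delta$.*

*Proof.* Let $y$ be within $c_0/4$ of $t_1^*$ or $t_2^*$. Set

$$H(y)=F(y-\theta_J+\omega),\qquad\beta=\theta-\theta_J+\omega.$$

Then $F_0(y)=H(y-\beta)$, $|\beta|\lesssim\delta$, and $\beta=\theta_0-\theta_J+\mathcal O(h_0^p)$.

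For $n\le M+2$, independence, Lemma 4.2 and Taylor's theorem give

$$\mathbb E\hat H^{(n)}(y)=\sum_{m=0}^M\frac{F^{(n+m)}(y-\tilde\theta+\omega)}{m!}(\tilde\theta-\theta_J)^m+\mathcal O(\Delta)=H^{(n)}(y)+\mathcal O(\Delta).$$

The $Q_m$ are independent of $\hat H$, so Lemma 4.1 yields

$$\mathbb E\hat G(y)-\beta\,\mathbb E\hat H'(y)=\sum_{m=0}^M\frac{(-\beta)^m}{m!}H^{(m)}(y)+\mathcal O(\Delta)=F_0(y)+\mathcal O(\Delta).$$

Subtracting the values at $t_1$ from those at $t_2$ proves (4.4).

For the second claim, take the formula for $\hat H^{(n)}(y)$ and replace $\hat F$ by $F$ and each $\zeta_l$ by $\theta$. By Lemmas 3.2 and 4.2, this changes it by $\mathcal O(\delta)$ in $\|\cdot\|_\nu$. The result is $F_0^{(n)}(y)+\mathcal O(\eta^M)$. Hence

$$\|\hat H^{(n)}(y)-F_0^{(n)}(y)\|_\nu\lesssim\delta\qquad(n\le M+2).$$

Since $\|Q_m\|_\nu\lesssim\delta$, the same bound holds for $\hat G^{(n)}$ when $n\le2$. On an interval of fixed length, $\sup|u|\lesssim\int(|u|+|u'|)$. Applying this and Minkowski's inequality to $\hat G-F_0$, $\hat H'-F_0'$ and their first derivatives finishes the proof. ∎

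### 4.2 Prediction interval

Simply solving $\hat V(t)=0$ could leave a bias of order $\delta^2$, because the solution depends on $\hat V$. We instead use independent copies $\hat V^{[0]},\dots,\hat V^{[M]}$. Put $A=\nabla\hat V^{[0]}(T_0)$ and $\rho_0=\hat V^{[0]}(T_0)$. For $m=1,\dots,M$, let

$$T_m=\Pi_W\big(T_{m-1}-A^{-1}\rho_{m-1}\big),\qquad\rho_m=\rho_{m-1}+\hat V^{[m]}(T_m)-\hat V^{[m]}(T_{m-1}). \tag{4.5}$$

Here $\Pi_W$ is projection onto $W$, and $A^{-1}$ is read as zero if $A$ is singular. Algorithm 1 defines the resulting interval $\mathbf I_{\alpha,r}(x_0)=[\mathbf l,\mathbf u]$.

> **Algorithm 1: Bias-corrected prediction interval**
>
> 1. Compute $\tilde\mu$ and $T_0$ from the pilot fold.
> 2. From the other folds, compute $M+1$ copies of $\hat V$ by (3.5) and (4.1)–(4.3).
> 3. Run (4.5) to obtain $T_M=(t_1,t_2)$.
> 4. Return $[t_1,t_2]$ if $-r\le t_1\le t_2\le r$. Return $[0,0]$ if this fails, if a pilot cell is empty, or if a request for observations fails.

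**Theorem 4.1.** *Let $0<\gamma\le p/(2p+d)$, and let $s$ be given by (3.2). Uniformly over $\mathcal P_s$,*

$$\big|\Pr\{y_0\in\mathbf I_{\alpha,r}(x_0)\}-(1-\alpha)\big|\lesssim(\log r)^{1+p/d}\,r^{-2(1-\gamma)p/d},$$

*and*

$$\mathbb E\big[(\mathbf l-t_1^*)^2+(\mathbf u-t_2^*)^2\big]\lesssim r^{-2\gamma},\qquad\big|\mathbb E|\mathbf I_{\alpha,r}(x_0)|-|I^*|\big|\lesssim r^{-2\gamma}.$$

*Proof.* First condition on (3.4) and use the infinite streams. The map $V$ has bounded $C^2(W)$ norm. By (3.1),

$$\nabla V(t^*)=\begin{pmatrix}-\lambda&\lambda\\-f'(q_1)&f'(q_2)\end{pmatrix}$$

has determinant at least $2c_0^2$. Lemma 4.3 therefore allows us to apply Lemma A.2. With (3.3), it gives

$$|\mathbb E\bar V(T_M)|\lesssim\Delta,\qquad\|T_M-t^*\|_2\lesssim\delta.$$

The interval with endpoints $T_M$ has coverage error $\mathbb EV_1(T_M)$. Since $\beta$ is non-random and $T_M\in W$, equation (4.4) gives

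$$\mathbb EV_1(T_M)=\mathbb E\bar V_1(T_M)-\beta\,\mathbb E\bar V_2(T_M)+\mathcal O(\Delta)=\mathcal O(\Delta).$$

By (3.1), for $t\in W$,

$$V_1(t)=\lambda(t_2-t_1-|I^*|)+\mathcal O(|t-t^*|^2).$$

Taking expectations at $t=T_M$ shows that the expected length is $|I^*|+\mathcal O(\Delta+\delta^2)=|I^*|+\mathcal O(\delta^2)$.

It remains to remove the conditioning and the infinite streams. If (3.4) holds, no pilot cell is empty and no request fails, then Algorithm 1 returns the interval just analysed. By Lemma 3.1, its proof, and (3.6), the complementary event has probability $\mathcal O(r^{-2-2p/d})$. The returned endpoints lie in $[-r,r]$, so this event contributes $\mathcal O(r^{-2p/d})$ to each of the three quantities. By (3.3), that contribution is absorbed in the stated bounds. ∎

### 4.3 Optimality

The lower bound applies to all measurable prediction sets, including randomized ones. It requires accuracy at only one regression function.

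**Theorem 4.2.** *Let $x$ be uniform on $\mathcal D$, let $\epsilon\sim N(0,1)$, and let $0<\gamma\le p/(2p+d)$ and $C_0>0$. Suppose that, when $\psi\equiv0$, a prediction set $\mathbf I$ satisfies*

$$\mathbb E|\mathbf I|\le|I^*|+C_0r^{-2\gamma}\qquad\text{or}\qquad\mathbb E\min\{1,|\mathbf I\triangle I^*|\}^2\le C_0r^{-2\gamma}.$$

*Then, for a constant $c>0$ depending only on $p,d,\gamma,\alpha,C,C_0$ and for all large $r$,*

$$\sup_{\psi\text{ satisfying (A2)}}|\operatorname{err}(\mathbf I)|\ge c\,(\log r)^{1+p/d}\,r^{-2(1-\gamma)p/d}.$$

Endpoint mean square error $\mathcal O(r^{-2\gamma})$ implies the second condition. These Gaussian models belong to $\mathcal P_s$ when $c_0$ is small enough and $C$ is large enough. For such constants, the two theorems solve both problems of Section 3.3.

*Proof.* Let $\mathcal E$ be the supremum. Since $\Delta\lesssim\delta^2$, we may assume $\mathcal E\le\delta^2$. By Lemma A.1, either hypothesis then gives

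$$\mathbb E\min\{1,|\mathbf I\triangle I^*|\}^2\lesssim\delta^2\quad\text{when }\psi\equiv0. \tag{4.6}$$

We bound certain mixed derivatives of the coverage from above and from below.

*Step 1: a multiscale family.* In this proof, redefine $J,k_j,h_j$ by

$$J=\Big\lfloor\frac{\gamma\log_2r}{2d}\Big\rfloor,\quad k_*=\frac{c_1\sqrt J}{\delta},\quad k_j=2^{jd}k_*,\quad h_j=(k_j/r)^{1/d}\qquad(0<|j|\le J),$$

where $c_1\in(0,1)$ is chosen later. For large $r$, we have $1\le k_j\le\sqrt J\,\delta^{-3/2}$.

Let $w:\mathbb R^d\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]^d$ and zero outside $[-1,1]^d$. For $u\in[-1,1]^{2J}$, put

$$w_j(x)=w\Big(\frac{x-x_0}{h_j}\Big),\qquad\psi_u=c_2\sum_{0<|j|\le J}u_jh_j^pw_j.$$

The derivatives of different $w_j$ are nonzero on disjoint shells. Hence $\psi_u$ and its derivatives up to order $\ell$ are $\mathcal O(c_2)$, and

$$|\nabla^{\ell+1}\psi_u(x)|\lesssim c_2|x-x_0|^{p-\ell-1}.$$

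The exponent lies in $(-1,0]$, so the integral of the right side along a segment of length $t$ is $\mathcal O(c_2t^{p-\ell})$. Thus every $\psi_u$ satisfies (A2) for a small fixed $c_2>0$.

Let $\Gamma(u)$ be the coverage error under $\psi_u$, and let $\mathsf H$ be its Hessian at $u=0$.

*Step 2: an upper bound on $\mathsf H$.* Fix $u$. Given the inputs, $(y_0,\dots,y_r)$ is Gaussian under $\psi_{tu}$, with identity covariance and mean $t\mathbf m$, where $\mathbf m=(\psi_u(x_i))_{i=0}^r$. Differentiating this density shows that the tenth derivative in $t$ of the probability of any event is $\mathcal O(|\mathbf m|^{10})$.

Let $N_j$ count the training inputs in $x_0+[-h_j,h_j]^d$. It is binomial with mean $k_j\ge1$, and $|\mathbf m|^2\lesssim h_J^{2p}(1+N_J)$. Since $\gamma\le p/(2p+d)$, the quantity $k_Jh_J^{2p}=k_J^{1+2p/d}r^{-2p/d}$ is at most a power of $\log r$ times $r^{-p/(2d)}$. Therefore

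$$\Big|\frac{\partial^{10}}{\partial t^{10}}\Gamma(tu)\Big|\lesssim(k_Jh_J^{2p})^5\lesssim r^{-2p/d}.$$

The degree-nine Taylor polynomial of $t\mapsto\Gamma(tu)$ at zero is thus bounded by $\mathcal E+\mathcal O(r^{-2p/d})$ on $[-1,1]$. All norms on polynomials of fixed degree are equivalent, so

$$|u^\top\mathsf Hu|\lesssim\mathcal E+r^{-2p/d}.$$

Now let $u_1,\dots,u_J$ be independent random signs. Take $u_{-j}=u_j$ for all $j$, and then $u_{-j}=-u_j$ for all $j$. The two means of $u^\top\mathsf Hu$ are $\operatorname{tr}\mathsf H\pm2\sum_{j=1}^J\mathsf H_{j,-j}$. Subtracting them gives

$$\Big|\sum_{j=1}^J\mathsf H_{j,-j}\Big|\lesssim\mathcal E+r^{-2p/d}. \tag{4.7}$$

*Step 3: a lower bound on $\mathsf H$.* Expectations are now under $\psi\equiv0$. Let $\phi$ be the standard normal density and write $I^*=[-z,z]$. Define

$$g_0=\int_{\mathbf I}\phi(y)\,dy,\qquad g_1=\int_{\mathbf I}y\phi(y)\,dy,\qquad g_2=\int_{\mathbf I}(y^2-1)\phi(y)\,dy.$$

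The integrands are bounded and integrable, so (4.6) gives

$$\|g_0-(1-\alpha)\|_2+\|g_1\|_2+\|g_2+2z\phi(z)\|_2\lesssim\delta. \tag{4.8}$$

Put

$$S_j=\sum_{i=1}^rw_j(x_i)y_i,\qquad R_{j,l}=\sum_{i=1}^rw_j(x_i)w_l(x_i),\qquad\Xi=\sum_{j=1}^J(S_jS_{-j}-R_{j,-j}).$$

Including the future output, the likelihood ratio of $\psi_u$ to zero is $\exp\sum_{i=0}^r\{\psi_u(x_i)y_i-\psi_u(x_i)^2/2\}$. Its mixed derivative in $u_j,u_{-j}$ at zero is

$$c_2^2(k_*/r)^{2p/d}\big\{(y_0+S_j)(y_0+S_{-j})-1-R_{j,-j}\big\}.$$

Integrating over $y_0\in\mathbf I$ and summing over $j$, we obtain

$$\sum_{j=1}^J\mathsf H_{j,-j}=c_2^2\Big(\frac{k_*}r\Big)^{2p/d}\,\mathbb E\Big[Jg_2+g_1\sum_{0<|j|\le J}S_j+g_0\Xi\Big]. \tag{4.9}$$

Given the inputs, the $S_j$ are centered Gaussian with covariances $R_{j,l}$, where $0\le R_{j,l}\le\min(N_j,N_l)$. Hence $\|\sum_jS_j\|_2\lesssim\sqrt{k_J}$, $\mathbb E\Xi=0$, and $\|R_{j,l}\|_2\lesssim\min(k_j,k_l)$. The Gaussian fourth-moment formula and the Cauchy–Schwarz inequality give

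$$\mathbb E\Xi^2=\sum_{j,l=1}^J\mathbb E\big[R_{j,l}R_{-j,-l}+R_{j,-l}R_{-j,l}\big]\lesssim k_*^2\sum_{j,l=1}^J\big(2^{-d|j-l|}+2^{-d(j+l)}\big)\lesssim Jk_*^2.$$

By (4.8), the expectation in (4.9) is therefore

$$-2z\phi(z)J+\mathcal O\big(\delta J+\delta\sqrt{k_J}+\delta k_*\sqrt J\big),$$

with an implied constant independent of $c_1$. The first two remainder terms tend to zero, and the third equals $c_1J$. For small $c_1$, it follows that

$$\Big|\sum_{j=1}^J\mathsf H_{j,-j}\Big|\gtrsim J(k_*/r)^{2p/d}\asymp\Delta.$$

Since $r^{-2p/d}=o(\Delta)$, comparison with (4.7) gives $\mathcal E\gtrsim\Delta$. ∎

## 5 Application to anomaly detection

The conditional anomaly detector of [7] flags $(x_0,y_0)$ when $y_0$ lies outside the prediction interval at $x_0$. With Algorithm 1, Theorem 4.1 shows that its false alarm rate is $\alpha+\mathcal O(\Delta_r(\gamma))$. This holds uniformly over inputs at which (A1)–(A4) hold with common constants.

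Little detection power is lost. Suppose an anomalous output is independent of the training data and has a density bounded by $C'$. Its detection probability differs from that of the oracle detector by at most $C'\,\mathbb E|\mathbf I_{\alpha,r}(x_0)\triangle I^*|\lesssim C'r^{-\gamma}$.

## 6 Conclusions

In regression with iid noise satisfying the stated regularity conditions, the minimax coverage error at endpoint accuracy $r^{-\gamma}$, or at excess expected length $r^{-2\gamma}$, has order $(\log r)^{1+p/d}r^{-2(1-\gamma)p/d}$. This holds for every smoothness, dimension and attainable $\gamma$, and not knowing the noise law costs nothing in the rate.

The guarantee concerns coverage averaged over the training data, as in [7]. It does not assert the same accuracy for an individual training set. The construction uses many folds and is designed to establish the rate, and we have not studied its finite-sample behaviour. The least noise smoothness that permits this rate remains open.

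## A General results

The first lemma is the standard excess-mass inequality; see [4, 13] and [12, Section 3.1].

**Lemma A.1.** *Under (A3), every Borel set $I$ satisfies*

$$\frac{c_0}{16}\min\{1,|I\triangle I^*|\}^2\le\lambda(|I|-|I^*|)-\big(P_0(I)-(1-\alpha)\big).$$

*Proof.* The right side equals $\int_{I\triangle I^*}|f(y-\theta)-\lambda|\,dy$. Let $m=\min\{1,|I\triangle I^*|\}$. The points within $m/8$ of an endpoint of $I^*$ have total measure at most $m/2$. The rest of $I\triangle I^*$ has measure at least $m/2$, and there the integrand is at least $c_0m/8$. ∎

**Lemma A.2.** *Let $W\subset\mathbb R^2$ be the closed disc with non-random center $T_0$ and radius $\eta$, and let $\delta\le\eta^3$. Suppose that $V:W\to\mathbb R^2$ satisfies*

$$\|V\|_{C^2(W)}\lesssim1,\qquad V(t^*)=0,\qquad|T_0-t^*|\le\eta^2,\qquad\|\nabla V(t^*)^{-1}\|\lesssim1.$$

*Let $\hat V^{[0]},\dots,\hat V^{[M]}$ be iid random maps with mean $\bar V$. Assume that $E_m=\|\hat V^{[m]}-V\|_{C^1(W)}$ satisfies $\|E_m\|_\nu\lesssim\delta$ for every fixed $\nu$. Then, for fixed $M$ and small $\eta$, the recursion (4.5) satisfies*

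$$|\mathbb E\bar V(T_M)|\lesssim\eta^M,\qquad\|T_M-t^*\|_2\lesssim\delta+\eta^M.$$

*Proof.* For any map $U:W\to\mathbb R^2$, telescoping gives

$$\rho_M-U(T_M)=(\hat V^{[0]}-U)(T_0)+\sum_{m=1}^M\big[(\hat V^{[m]}-U)(T_m)-(\hat V^{[m]}-U)(T_{m-1})\big].$$

The pair $(T_{m-1},T_m)$ is independent of $\hat V^{[m]}$. Taking $U=\bar V$ and then $U=V$ yields

$$\mathbb E\rho_M=\mathbb E\bar V(T_M),\qquad|\rho_M-V(T_M)|\le2\sum_{m=0}^ME_m. \tag{A.1}$$

In particular, $\|\rho_M\|_4\lesssim1$.

Let $\Omega=\{\max_mE_m\le\eta^2\}$. Markov's inequality gives $\Pr(\Omega^c)\lesssim(\delta/\eta^2)^{4M}\le\eta^{4M}$. On $\Omega$,

$$|\rho_0|\lesssim\eta^2,\qquad\|A^{-1}\|\lesssim1,\qquad\max_m\sup_W\|\nabla\hat V^{[m]}-A\|\lesssim\eta.$$

We show by induction that, on $\Omega$, the projection is never active and $|\rho_m|\lesssim\eta^{m+2}$. Suppose this holds before step $m$. The unprojected iterate is then within $\mathcal O(\eta^2)$ of $T_0$, so it lies in $W$. Consequently $\rho_{m-1}=-A(T_m-T_{m-1})$, and

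$$\rho_m=\int_0^1\Big[\nabla\hat V^{[m]}\big(T_{m-1}+v(T_m-T_{m-1})\big)-A\Big]dv\;(T_m-T_{m-1}).$$

Hence $|\rho_m|\lesssim\eta|\rho_{m-1}|$, which completes the induction. It follows that

$$\|\rho_M\|_2\lesssim\eta^{M+2}+\|\rho_M\|_4\Pr(\Omega^c)^{1/4}\lesssim\eta^M.$$

By (A.1), $|\mathbb E\bar V(T_M)|\lesssim\eta^M$ and $\|V(T_M)\|_2\lesssim\delta+\eta^M$. Finally, Taylor's theorem gives $|t-t^*|\lesssim|V(t)|$ on $W$ for small $\eta$. ∎
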